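# SENSITIVITY OF CONSTRAINED MARKOV DECISION PROCESSES TO RELATIVE ERRORS, UNIFORMLY IN THE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study strictly feasible constrained Markov Decision Processes with $N$ states and finitely many actions, whose transition probabilities are known up to a small relative error $\delta$. The criterion is finite-horizon or discounted. The one-step costs are bounded, and are either constant in time or of bounded total variation. No recurrence assumption is made. Our upper bounds do not depend on the horizon, the discount factor, the nominal transition law, or the numbers of actions and constraints.

For a fixed margin of feasibility, the optimal value moves by $O(N\delta)$. An optimal policy, however, may violate a constraint by a fixed amount, no matter how small $\delta$ is. We determine the price of preventing this. For fixed $N$, one policy computed from the nominal model is feasible in every perturbed model and loses $O(\delta\log^{N-2}(1/\delta))$. For $N\ge3$ this order is the best possible over the class considered.

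For costs that are constant in time and $N\ge4$, we prove a lower bound of order $\delta\log^{N-3}(1/\delta)$, using action sets that grow with $1/\delta$. A uniform bound linear in $\delta$ is impossible even with constant costs, seven states and two actions.

## INTRODUCTION

A policy for a constrained Markov Decision Process (MDP) is computed from one model and then used in a system that differs from it. The designer needs the constraints to hold in that system, and the cost to remain close to the best it allows. Since the horizon is usually long, the accuracy required of the model should not grow with the horizon.

Altman and Shwartz [3] studied the sensitivity of this problem through its Linear Program. They assumed that every stationary policy is ergodic and that the constraints can be met strictly. They obtained continuity of the infinite-horizon problem in the discount factor and in the data, and convergence of the discounted finite-horizon values. They also stressed the difficulty peculiar to constraints: a policy that is optimal for one problem need not be feasible for a nearby one. Later work treats singular perturbations [2], larger state spaces [1] and changes in the constraints [16]. The estimates used in recent work on learning depend on the effective horizon [14], or on bias and transient-time parameters of the model [15].

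Without recurrence assumptions, errors must be measured in relative terms, because an arbitrarily small leak out of an absorbing state changes the long-run behaviour completely. Relative errors are well understood for stationary policies. Tree and forest formulas show that a relative error $\delta$ in the transition probabilities of an $N$-state chain changes its stationary law by $O(N\delta)$ (O'Cinneide [10]). Solan [11] obtained a bound of this kind for the values of discounted stochastic games, uniformly in the discount factor. These arguments do not cover finite horizons, where optimal policies depend on time.

In this paper we treat all finite horizons and all discount factors together. We keep strict feasibility, with margin $\zeta$, and drop ergodicity. The costs lie in $[0,1]$ and may drift in time, with total variation at most one. The errors in the transition law may depend on time and on the whole past.

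The optimal value still changes by only $O(N\delta/\zeta)$. Policies behave differently. Our main result is that, for fixed $N\ge3$ and $\zeta\le 1/16$, the worst-case loss of the best policy that is feasible for all perturbations has the exact order

$$\delta\,\log^{N-2}(1/\delta)\qquad(\delta\to0).$$

The upper bound holds in particular for the constant costs of [3]. The matching example uses a drifting cost. For constant costs and unrestricted finite action sets, our two bounds differ by one logarithmic factor. We also prove the bound $O(N^{4/5}\delta^{3/5}/\zeta)$, which is polynomial in $N$, and show that no bound polynomial in $N$ can have an exponent of $\delta$ close to one.

The logarithms come from a connection with the *coin problem* of complexity theory, which asks how small a bias a read-once program of width $N$ can detect in $m$ tosses. Brody and Verbin [6] showed that for fixed width the answer is a power of $1/\log m$. Steinberger [12] found the exact exponent $N-2$; see also [13]. Braverman, Garg and Zamir [4] found a threshold at bias $m^{-1/3}$ for growing width. The exponents $N-2$ and $1/3$ in Section 3 are theirs, and the amplifier of Section 6 is the iterated "tribes" construction used in that literature. We need the inequalities for chains with arbitrarily small transition probabilities, and give direct proofs in that generality. The other main steps are the removal of the horizon from the bounds, and the construction of control problems in which every nearly optimal policy is forced to amplify errors.

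Section 1 defines the problem, and Section 2 treats the optimal value. Section 3 contains the perturbation bounds for non-homogeneous chains. In Section 4 we construct the robust policy and prove the upper bound (Theorem 4.3). Section 5 applies it to estimated models. The lower bounds (Theorem 6.3) are proved in Section 6.

## 1. THE CONSTRAINED PROBLEM AND ITS PERTURBATIONS

### 1.1 The model

The state space $\mathbf X$ has $N\ge2$ elements, the action space $\mathbf A$ is finite, and the initial state $X_0=x$ is fixed. The *nominal model* is a transition law $P=\{P_{yaz}\}$, with no restriction on its chain structure. A policy $u$ chooses each action $A_t$ at random, given the earlier states and actions and $X_t$. For a stationary policy $g$ we write $P^g_{yz}=\sum_a g(a|y)P_{yaz}$.

An *environment* $Q$ specifies the law $Q_t(\cdot\,|\mathcal H_t)$ of $X_{t+1}$ for each history $\mathcal H_t=(X_0,A_0,\dots,X_t,A_t)$. It is a *$\delta$-perturbation* of $P$ if

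$$|Q_t(z|\mathcal H_t)-P_{X_tA_tz}|\le\delta P_{X_tA_tz}\qquad\text{for all }t,\ \mathcal H_t,\ z. \tag{1.1}$$

More generally, a probability vector $r'$ is *$\delta$-close* to $r$ if $|r'(z)-r(z)|\le\delta r(z)$ for all $z$. Expectation under $Q$ and $u$ is denoted by $E^{Q,u}$, and $\|\cdot\|$ is the maximum norm.

We allow policies to use private random variables. By Kuhn's theorem, such a policy is equivalent to an ordinary one, and the same ordinary policy serves in every environment.

### 1.2 The constrained problem

Fix a discount factor $0<\beta\le1$ and a horizon $1\le T\le\infty$ such that $H:=\sum_{t<T}\beta^t$ is finite. Put $w_t=\beta^t/H$ for $t<T$, and $w_t=0$ otherwise. Let $\mathcal E$ be the set of sequences $e=\{e_t\}$ of functions on $\mathbf X\times\mathbf A$ with

$$\sup_t\|e_t\|\le1,\qquad \sum_t\|e_{t+1}-e_t\|\le1 .$$

This set is convex and symmetric. For $e\in\mathcal E$ define

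$$J(Q,u;e)=E^{Q,u}\sum_{t\ge0}w_t\,e_t(X_t,A_t).$$

Throughout, the costs satisfy

**B1:** The sequences $c,d^1,\dots,d^K$ belong to $\mathcal E$ and take values in $[0,1]$.

Costs that do not depend on time satisfy B1 after an affine normalization. Write $C(Q,u)=J(Q,u;c)$ and $D^k(Q,u)=J(Q,u;d^k)$. Given numbers $V_1,\dots,V_K$, the problem is

**COP($Q$):** minimize $C(Q,u)$ subject to $D^k(Q,u)\le V_k$ for $1\le k\le K$.

Its value is $C^*(Q)$. For $0<\zeta\le1$, strict feasibility takes the form

**B2($\zeta$):** Some policy $u^0$ satisfies $D^k(P,u^0)\le V_k-\zeta$ for all $k$.

Let $\mathcal Z(Q)\subset[0,1]^{K+1}$ be the set of vectors $(C,D^1,\dots,D^K)$ attainable under $Q$. It is convex, since policies can be mixed at time zero. It is compact, since the costs are continuous on the policy space in the product topology.

The following estimates contain all that we need about $\beta$ and $T$.

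**Lemma 1.1:** *For $e\in\mathcal E$ put $f_t=w_te_t$ and $\nu_n=\|f_{n-1}-f_n\|$, $n\ge1$. Then*

$$\sum_n\nu_n\le 2/H,\qquad \sum_n n\nu_n\le2,\qquad \sum_n n^2\nu_n\le4H. \tag{1.2}$$

**Proof:** We have $\nu_n\le(w_{n-1}-w_n)+w_n\|e_n-e_{n-1}\|$. Let $M_i=\sum_n n^i(w_{n-1}-w_n)$. Since $w$ decreases to zero, $n^iw_n\le M_i$ for all $n\ge1$, and so $\sum_n n^i\nu_n\le2M_i$.

Now $M_0=1/H$ and $M_1=1$. Finally,

$$M_2=\sum_t(2t+1)w_t\le2\sum_{k<T}\sum_{t\ge k}w_t\le2\sum_{k<T}\beta^k=2H .\qquad ■$$

## 2. SENSITIVITY OF THE OPTIMAL VALUE

We begin without constraints. The proof is a discrete local-time argument. It uses the fact that the $N$ optimal costs-to-go move slowly in time, even when the optimal actions do not.

**Lemma 2.1:** *Let $Q$ be a $\delta$-perturbation of $P$, with $\delta\le1/(2N)$. For every $e\in\mathcal E$,*

$$\Big|\min_uJ(Q,u;e)-\min_uJ(P,u;e)\Big|\le16N\delta .$$

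**Proof:** Let $f_t=w_te_t$. Let $v_t(y)$ be the minimal expectation of $\sum_{s\ge t}f_s(X_s,A_s)$ under $P$, given $X_t=y$. Put $b_t=\sum_{n>t}\nu_n$. Then $\|f_t\|\le b_t$, and $\sum_tb_t\le2$ by (1.2).

Since $P$ is homogeneous in time, $v_t$ and $v_{t+1}$ are the values of the same model with the two cost sequences $\{f_{t+s}\}_s$ and $\{f_{t+1+s}\}_s$. Hence

$$\|v_t-v_{t+1}\|\le b_t. \tag{2.1}$$

Define

$$r_t(y,a)=f_t(y,a)+\sum_zP_{yaz}v_{t+1}(z)-v_t(y)\ \ge0,\qquad \phi_t(y)=\sum_{y'}|v_t(y)-v_t(y')| .$$

Fix a history ending in $(X_t,A_t)=(y,a)$. Write $P[\cdot]$ and $Q[\cdot]$ for the two averages over the next state $z$. Let $\Delta(z)=v_{t+1}(z)-v_{t+1}(y)$ and $\kappa=\delta/(1-\delta)$, so that $(N-1)\kappa\le N\delta\le1/2$. By (1.1) and (2.1),

$$|Q[\Delta]-P[\Delta]|\le\kappa\,Q[|\Delta|],\qquad |P[\Delta]|\le r_t(y,a)+2b_t. \tag{2.2}$$

In $\phi_{t+1}(z)$, the term $y'=y$ equals $|\Delta(z)|$. Applying convexity of the absolute value to the other terms gives

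$$\phi_{t+1}(z)-\phi_{t+1}(y)\ge|\Delta(z)|+\sigma\Delta(z),$$

where $|\sigma|\le N-1$ and $\sigma$ does not depend on $z$. Average under $Q$, and use (2.2) and $\|\phi_t-\phi_{t+1}\|\le2(N-1)b_t$. The term $(N-1)\kappa Q[|\Delta|]$ can be absorbed, and we obtain

$$Q[|\Delta|]\le2\big(Q[\phi_{t+1}]-\phi_t(y)\big)+2(N-1)\big(r_t(y,a)+4b_t\big). \tag{2.3}$$

Now let $u$ be any policy, and put $R=E^{Q,u}\sum_tr_t(X_t,A_t)$. All series here converge absolutely, since $T<\infty$ or $\beta<1$. Telescoping gives

$$J(Q,u;e)=v_0(x)+R+E^{Q,u}\sum_t\big(Q[\Delta]-P[\Delta]\big).$$

When (2.3) is summed and averaged, its first term telescopes to $-2\phi_0(x)\le0$. Therefore

$$|J(Q,u;e)-v_0(x)-R|\le2(N-1)\kappa(R+8)\le R+16N\delta .$$

Thus every policy has $J(Q,u;e)\ge v_0(x)-16N\delta$. A policy that always chooses an action with $r_t=0$ has $J(Q,u;e)\le v_0(x)+16N\delta$. ■

**Theorem 2.2:** *Assume B1, and let $Q$ be a $\delta$-perturbation of $P$ with $\delta\le1/(2N)$.*

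*(i) The Hausdorff distance between $\mathcal Z(P)$ and $\mathcal Z(Q)$ in the maximum norm is at most $16N\delta$.*

*(ii) If B2($\zeta$) holds and $16N\delta\le\zeta$, then COP($Q$) is feasible and $|C^*(Q)-C^*(P)|\le32N\delta/\zeta$.*

**Proof:** If $\sum_{k=0}^K|\lambda_k|\le1$, then $\lambda_0c+\sum_{k\ge1}\lambda_kd^k\in\mathcal E$. By Lemma 2.1, the support functions of the two compact convex sets differ by at most $\epsilon:=16N\delta$ at every such $\lambda$. This proves (i).

For (ii), mix an optimal policy for $P$ with $u^0$, giving $u^0$ the weight $\epsilon/\zeta$. The mixture meets all constraints with slack $\epsilon$, and costs at most $C^*(P)+\epsilon/\zeta$. By (i), COP($Q$) is feasible and $C^*(Q)\le C^*(P)+\epsilon/\zeta+\epsilon$.

Conversely, take a point of $\mathcal Z(P)$ within $\epsilon$ of an optimal point for $Q$, and mix it with $u^0$ in the same proportion. The result is feasible for $P$, and costs at most $C^*(Q)+\epsilon+\epsilon/\zeta$. ■

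**Remark:** Applied to the model with the single transition matrix $P^g$, Lemma 2.1 shows that the costs of a stationary policy change by at most $16N\delta$. When stationary policies suffice, as they do for constant costs and $T=\infty$, this yields a robust policy with loss $O(N\delta/\zeta)$. Section 6 shows that no such conclusion holds for finite horizons.

## 3. SENSITIVITY OF NON-HOMOGENEOUS CHAINS

For real $m\ge1$ define

$$\Gamma(m)=\min\Big\{(Nm)^{1/3},\ 3\big[12N(N+\ln m)\big]^{N-2}\Big\}. \tag{3.1}$$

The function $\Gamma$ is nondecreasing, and $\Gamma(m)/m$ is nonincreasing. We show that $m$ steps of any $N$-state chain amplify relative errors by at most $2\Gamma(m)$.

The proof is an induction over the following objects. A *layered chain* of depth at most $m$ has a root, which forms layer $0$, inner nodes in layers $1,\dots,m-1$, and finitely many terminal nodes. A Markovian path starts at the root. From layer $t$ it moves either to layer $t+1$ or to a terminal node, where it stops. The *width* is the largest number of inner nodes in a layer; it is zero if there are none.

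Each terminal node carries a value in $[0,1]$, and $Z$ is the value at which the path stops. Let $h(s)$ be the expected terminal value from node $s$. We use three quantities:

- $W$, the expected sum of the absolute increments of $h$ along the path;
- $B=E|Z-EZ|$;
- $\tau$, the expected number of steps, so that $1\le\tau\le m$.

**Lemma 3.1:** *For a layered chain of width at most $n$ and depth at most $m$, and any integer $l\ge1$,*

$$W\le n!\,(4l)^nB+n\,m\,2^{-l}\tau. \tag{3.2}$$

**Proof:** If $n=0$, the path makes one step and $W=B$. Let $n\ge1$, and discard the nodes that are never visited.

Let $\sigma_t$ be the probability of reaching layer $t$. In each nonempty layer mark a node $s_t$ whose probability $\mu_t$ of being visited is largest. Then $s_0$ is the root, and $\mu_t\ge\sigma_t/n$.

Cut the path at the marked nodes. The piece that starts at $s_t$ is a layered chain of width at most $n-1$, in which each later marked node $s$ is terminal with value $h(s)$. Denote its three quantities by $W_t,B_t,\tau_t$. By the Markov property,

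$$W=\sum_t\mu_tW_t,\qquad\tau=\sum_t\mu_t\tau_t .$$

We claim that for every nonempty layer $r$,

$$\sum_{t\ge r}\mu_t^2B_t\le2\sigma_rB. \tag{3.3}$$

Condition on reaching layer $r$. For $r\le t\le m$, let $Z_t$ be the value of $h$ at the first marked node visited in a layer $\ge t$, and let $Z_t=Z$ if there is none. By optional sampling $\{Z_t\}$ is a martingale, and $Z_m=Z$.

Take an independent copy $\{Z'_t\}$ under the same conditioning. Then $|Z_t-Z'_t|$ is a submartingale. With probability $(\mu_t/\sigma_r)^2$ both paths visit $s_t$, and then $Z_t=Z'_t$. On that event the next increments are independent and centered, and each has absolute mean $B_t$. By Jensen's inequality their difference has absolute mean at least $B_t$. Consequently, under the conditioning,

$$\sum_{t\ge r}(\mu_t/\sigma_r)^2B_t\le E|Z_m-Z'_m|\le2E|Z_m-h(s_0)|\le2B/\sigma_r .$$

This proves (3.3).

For $0\le i<l$, consider the layers with $2^{-i-1}<\sigma_t\le2^{-i}$. If there are any, let $r$ be the first. They all satisfy $\mu_t\ge\sigma_r/(2n)$, so (3.3) bounds their contribution to $\sum_t\mu_tB_t$ by $4nB$. Hence

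$$\sum_{t:\ \sigma_t>2^{-l}}\mu_tB_t\le4nlB .$$

By induction, the pieces that start in these layers contribute at most $n!(4l)^nB+(n-1)m2^{-l}\tau$ to $W$. The remaining layers are reached with probability at most $2^{-l}$. The pieces that start there contribute at most $m2^{-l}\le m2^{-l}\tau$. ■

**Lemma 3.2:** *Let $Y_0=x,Y_1,\dots,Y_m$ be a Markov chain on $\mathbf X$ with arbitrary transition matrices $R_0,\dots,R_{m-1}$. Let $h_m:\mathbf X\to[0,1]$, and put $h_t=R_th_{t+1}$. Then*

$$W:=E\sum_{t<m}|h_{t+1}(Y_{t+1})-h_t(Y_t)|\le\Gamma(m).$$

**Proof:** Regard the chain as a layered chain with root $(0,x)$ and terminal nodes $(m,y)$. Let $a_t$ and $b_t$ be the largest and smallest values of $h_t$ for $t\ge1$, and put $a_0=b_0=h_0(x)$. Then $a_t$ is nondecreasing and $b_t$ is nonincreasing.

Mark the root. In each inner layer mark two distinct nodes, with values $a_t$ and $b_t$. Cutting the path at the marked nodes gives pieces of width at most $n=N-2$.

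Consider a piece that starts at time $t$ with value $a_t$, and ends at the random time $t'$. Its displacement is centered and is at most $a_{t'}-a_t$. Its quantity $B$ is therefore at most $2E(a_{t'}-a_t)$. For a piece that starts with value $b_t$, the corresponding bound is $2E(b_t-b_{t'})$.

In both cases $B$ is at most twice the expected increase of $a-b$ over the piece. These increases telescope along the path, to a total of at most $1$. Summing (3.2) over the pieces, weighted by their probabilities, gives

$$W\le2\,n!\,(4l)^n+nm^22^{-l}.$$

Take $l=\lfloor2\log_2m\rfloor+1\le3(N+\ln m)$. Then $W\le3\,n!\,(4l)^n$, which implies the second bound in (3.1).

For the first bound, let $\mu_t(y)$ be the probability that $Y_t=y$, and put $\xi_t(y)=\sum_zR_t(y,z)|h_{t+1}(z)-h_t(y)|$. Apply the two-copy argument used for (3.3) to the martingale $h_t(Y_t)$. It gives $\sum_{t,y}\mu_t(y)^2\xi_t(y)\le1$. Orthogonality of martingale increments gives $\sum_{t,y}\mu_t(y)\xi_t(y)^2\le1$. By Hölder's inequality,

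$$W=\sum_{t,y}\big(\mu_t(y)^2\xi_t(y)\big)^{1/3}\big(\mu_t(y)\xi_t(y)^2\big)^{1/3}\le(Nm)^{1/3}.\qquad ■$$

**Theorem 3.3:** *Let $\{Y_t\}$ be as in Lemma 3.2, and let $\kappa\le1/2$. Let $\{Y'_t\}$ start at $x$ and be adapted to a filtration $\{\mathcal G_t\}$. Suppose that the law of $Y'_{t+1}$ given $\mathcal G_t$ is always $\kappa$-close to $R_t(Y'_t,\cdot)$. Then for every $f:\mathbf X\to[0,1]$,*

$$|Ef(Y'_m)-Ef(Y_m)|\le2\kappa\,\Gamma(m).$$

**Proof:** By backward induction, the largest and smallest possible values of $Ef(Y'_m)$ are attained by Markov chains. We may therefore assume that $Y'$ has transition matrices $R'_t$.

For $0\le s\le1$ let $R^s_t=R_t+s(R'_t-R_t)$, so that $|R'_t-R_t|\le2\kappa R^s_t$ entrywise. Define $E^s$ and $h^s_t$ from these matrices, with $h^s_m=f$. The rows of $R'_t-R_t$ sum to zero, and so

$$\frac{d}{ds}E^sf(Y_m)=\sum_{t<m}E^s\sum_z(R'_t-R_t)(Y_t,z)\,\big[h^s_{t+1}(z)-h^s_t(Y_t)\big].$$

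By Lemma 3.2 this is at most $2\kappa\Gamma(m)$ in absolute value. Integrate over $s$. ■

We shall count a whole run of a stationary policy as one step of such a chain. This is justified by the following form of the classical estimate behind [10, 11].

**Lemma 3.4:** *Let $R$ be a stochastic matrix on $\mathbf X$, let $0<p\le1$, and let $\delta\le1/(16N)$. A process starts at $y$. At each step, given the past, it stops with probability $p$. Otherwise it moves according to a law that is $\delta$-close to the current row of $R$. Then the law of its final state is $3N\delta$-close to row $y$ of $p(I-(1-p)R)^{-1}$.*

**Proof:** Maximizing or minimizing the probability of stopping at a given state $z$ is a discounted decision problem with compact action sets. The extreme values are thus attained by fixed matrices $R'$ whose rows are $\delta$-close to those of $R$.

With $\alpha=(1-p)/p$ we have $p(I-(1-p)R')^{-1}=(I+\alpha(I-R'))^{-1}$. Give each arc $(i,j)$, $i\ne j$, the weight $\alpha R'_{ij}$. Consider the spanning forests whose trees are directed toward their roots, each weighted by the product of its arc weights. The matrix-forest theorem [8] states that the $(y,z)$ entry of this inverse is the weight of the forests in which $y$ belongs to a tree rooted at $z$, divided by the weight of all forests.

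A forest has at most $N-1$ arcs. Replacing $R$ by $R'$ therefore multiplies the entry by a factor between $e^{-2N\delta}$ and $e^{2N\delta}$, since $[(1+\delta)/(1-\delta)]^{N-1}\le e^{2N\delta}$. Such a factor is within $3N\delta$ of $1$. ■

## 4. ROBUST POLICIES

Theorem 3.3 alone gives a bound that grows with the horizon. To remove this dependence, we replace time by a coarse random clock. The replacement of a fixed horizon by a sequence of memoryless stages is familiar from option pricing [7]. The passage from occupation measures to stationary policies is standard [1, 9].

**Algorithm 4.1:** The input is $P$, a policy $u$, and a real number $m\ge1$.

(1) Put $p=\min\{1,m/H\}$. At each time $t$, after observing $X_t$, toss a private coin with success probability $p$. Let $I_t$ be the number of successes before time $t$. The times with $I_t=j$ form *block* $j$.

(2) For $u$ run under $P$ independently of the coins, compute

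$$\rho_j(y,a)=E^{P,u}\sum_t1\{I_t=j,\ X_t=y,\ A_t=a\},\qquad\rho_j(y)=\sum_a\rho_j(y,a).$$

(3) Let $g_j(a|y)=\rho_j(y,a)/\rho_j(y)$, with an arbitrary choice if $\rho_j(y)=0$. The output $\hat u$ uses the stationary policy $g_j$ throughout block $j$.

**Theorem 4.2:** *Let $\delta\le1/(16N)$. For every $\delta$-perturbation $Q$ of $P$ and every $e\in\mathcal E$,*

$$|J(Q,\hat u;e)-J(P,u;e)|\le\frac{12}{\sqrt m}+288\,N\delta\,\Gamma(m). \tag{4.1}$$

**Proof:** We first check that $\hat u$ has the same measures $\rho_j$ as $u$ under $P$. For both policies, the measures satisfy $\rho_j(y,a)=\rho_j(y)g_j(a|y)$ and

$$\rho_j(z)=1\{j=0,\ z=x\}+\sum_{y,a}\big[(1-p)\rho_j(y,a)+p\,\rho_{j-1}(y,a)\big]P_{yaz},$$

with $\rho_{-1}=0$. Since $I-(1-p)P^{g_j}$ is invertible, these equations determine $\rho_0,\rho_1,\dots$ in turn.

Next we compare $P$ with $Q$ under $\hat u$. Let $Y_{2j}$ and $Y_{2j+1}$ be the states at the first and last times of block $j$. Under $P$ they form a Markov chain, with matrices

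$$R_{2j}=p\,(I-(1-p)P^{g_j})^{-1},\qquad R_{2j+1}=P^{g_j}.$$

Let $\mathcal G_{2j}$ record everything up to the observation of $Y_{2j}$. Let $\mathcal G_{2j+1}$ record everything up to the successful toss in block $j$, which precedes the last action of that block. Under $Q$, the law of $Y_{i+1}$ given $\mathcal G_i$ is $3N\delta$-close to $R_i(Y_i,\cdot)$. For even $i$ this is Lemma 3.4, and for odd $i$ it follows from (1.1).

Let $\varphi$ be a function on $\mathbf X\times\mathbf A$ with $\|\varphi\|\le1$, and put $\varphi_j(y)=\sum_ag_j(a|y)\varphi(y,a)$. Given the past and the current state, each time in a block is its last with probability $p$. Thus, in any environment, the expected sum of $\varphi(X_t,A_t)$ over block $j$ under $\hat u$ is $p^{-1}E\varphi_j(Y_{2j+1})$. Apply Theorem 3.3 to $(1+\varphi_j)/2$. The expected sums under $P$ and under $Q$ differ by at most

$$12N\delta\,\Gamma(2j+1)/p. \tag{4.2}$$

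We now return to real time. Fix $n\ge1$, put $k=\lceil pn\rceil$, and let $S_k$ be the first time of block $k$. Let $\epsilon_n=E|S_k-n|$. If $p=1$ then $\epsilon_n=0$. Otherwise $S_k$ has mean $k/p$ and variance at most $k/p^2$, so that

$$\epsilon_n\le\frac{\sqrt k+1}{p}\le\sqrt{\frac{nH}{m}}+\frac{2H}{m}. \tag{4.3}$$

Replacing a sum of $\varphi$ over $t<n$ by the sum over $t<S_k$ changes its expectation by at most $\epsilon_n$, for either policy and in either environment. With (4.2) and the equality of the measures $\rho_j$, this gives

$$\Big|E^{Q,\hat u}\sum_{t<n}\varphi(X_t,A_t)-E^{P,u}\sum_{t<n}\varphi(X_t,A_t)\Big|\le2\epsilon_n+12N\delta\,\frac kp\,\Gamma(2k). \tag{4.4}$$

Here $k/p\le n+H$ and $k/m\le1+n/H$. The two monotonicity properties of $\Gamma$ give $\Gamma(2k)\le(1+2k/m)\Gamma(m)$. Hence

$$\frac kp\,\Gamma(2k)\le\big(3H+5n+2n^2/H\big)\,\Gamma(m). \tag{4.5}$$

Finally, with $f_t=w_te_t$,

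$$\sum_tf_t(X_t,A_t)=\sum_{n\ge1}\ \sum_{t<n}(f_{n-1}-f_n)(X_t,A_t).$$

The left side of (4.1) is therefore at most the sum over $n$ of $\nu_n$ times the right side of (4.4). By (1.2), (4.3) and the Cauchy–Schwarz inequality,

$$\sum_n\nu_n\epsilon_n\le\frac2{\sqrt m}+\frac4m\le\frac6{\sqrt m}.$$

By (1.2), the $\nu_n$-weighted sum of (4.5) is at most $24\,\Gamma(m)$. This proves (4.1). ■

For $0<\delta\le1/(16N)$ define

$$\eta_N(\delta)=\min\Big\{900N(24N^2)^{N-2}\ \delta\,\ln^{N-2}(1/\delta),\quad 300\,N^{4/5}\delta^{3/5}\Big\}. \tag{4.6}$$

Note that $\eta_N(\delta)\ge16N\delta$.

**Theorem 4.3:** *Assume B1 and B2($\zeta$). Let $0<\delta\le1/(16N)$ and $\eta_N(\delta)\le\zeta$. Then there is one policy $\hat u$ such that, for every $\delta$-perturbation $Q$ of $P$,*

$$D^k(Q,\hat u)\le V_k\quad(1\le k\le K),\qquad C(Q,\hat u)\le C^*(Q)+\frac{4\,\eta_N(\delta)}{\zeta}.$$

**Proof:** Write $\eta=\eta_N(\delta)$. We first choose $m$ so that the right side of (4.1) is at most $\eta$.

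If the first term of (4.6) is the smaller, take $m=\delta^{-2}$. Use the second bound in (3.1), together with $N+2\ln(1/\delta)\le2N\ln(1/\delta)$. Otherwise take $m=(N^{4/3}\delta)^{-6/5}$, which is at least $1$ because $\eta\le1$, and use the first bound in (3.1).

Let $u$ mix an optimal policy for COP($P$) with $u^0$, giving $u^0$ the weight $\eta/\zeta$. Then

$$D^k(P,u)\le V_k-\eta,\qquad C(P,u)\le C^*(P)+\eta/\zeta .$$

Let $\hat u$ be the output of Algorithm 4.1. By Theorem 4.2 it is feasible for every $Q$, and $C(Q,\hat u)\le C^*(P)+2\eta/\zeta$. Theorem 2.2(ii) gives $C^*(P)\le C^*(Q)+2\eta/\zeta$. ■

## 5. SENSITIVITY AND ESTIMATED MODELS

Adaptive control was one of the motivations of [3]. Theorem 4.3 gives the following guarantee for control based on an estimated model.

Suppose that the costs are known and that the true law $Q=\{Q_{yaz}\}$ is not. Draw $n$ independent transitions from each pair $(y,a)$, and let $P$ be the empirical law.

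**Corollary 5.1:** *Assume B1. Suppose that the nonzero entries of $Q$ are at least $q$, and that $Q$ satisfies B2($2\zeta$). Let $0<\delta\le1/(16N)$, $\eta_N(\delta)\le\zeta$, $0<\alpha<1$, and*

$$n\ge\frac{12}{q\,\delta^2}\,\ln\frac{2N^2|\mathbf A|}{\alpha}.$$

*With probability at least $1-\alpha$, the law $P$ satisfies B2($\zeta$), and the policy computed from it in Theorem 4.3 is feasible and $4\eta_N(\delta)/\zeta$-optimal for COP($Q$).*

**Proof:** The zero entries of $Q$ are estimated exactly. By the multiplicative Chernoff bound, $|P-Q|\le\delta Q/2$ holds entrywise with probability at least $1-\alpha$. On this event each law is a $\delta$-perturbation of the other. Since $16N\delta\le\zeta$, Theorem 2.2(i) shows that $P$ satisfies B2($\zeta$). Theorem 4.3 now applies. ■

The sample size does not involve the horizon, the discount factor or the number of constraints. It is linear in $1/q$, although hitting times may be of order $q^{-(N-1)}$.

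## 6. LOWER BOUNDS FOR FINITE HORIZON PROBLEMS

In this Section $\beta=1$, $T<\infty$ and $K=1$, and we drop the index of the constraint. Each example has a single perturbation $Q$, which is an ordinary time-homogeneous transition law. The policy may depend on both $P$ and $Q$, and on the whole history.

We first show that if the Lagrangian singles out one policy, then every nearly optimal policy inherits its sensitivity. Let $d$ take values in $[0,1]$, and write $c_t=(\ell_t-d)/2$.

Call a state *passive* if its costs and its transitions, under both laws, do not depend on the action. Given a deterministic policy $u^*$, let $\alpha(u)$ be the probability under $P$ that $u$ departs from $u^*$ before time $T$ in a state that is not passive.

**Lemma 6.1:** *Let $V=D(P,u^*)$, and let $Q$ be a $\delta$-perturbation of $P$. Suppose that $8T^2\delta\le\gamma\le1$, and that for every policy $u$,*

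$$E^{P,u}\sum_{t<T}\ell_t(X_t,A_t)\ \ge\ E^{P,u^*}\sum_{t<T}\ell_t(X_t,A_t)+\gamma\,\alpha(u). \tag{6.1}$$

*Then $u^*$ is optimal for COP($P$). Every policy $u$ that is feasible under both $P$ and $Q$ satisfies*

$$C(P,u)-C^*(P)\ge\tfrac13\big[D(Q,u^*)-V\big].$$

**Proof:** Let $u$ be feasible under $P$, and put $\epsilon=C(P,u)-C(P,u^*)$. By (6.1),

$$2\epsilon\ge[V-D(P,u)]+\gamma\,\alpha(u)/T .$$

Both terms on the right are nonnegative. Hence $u^*$ is optimal, $\alpha(u)\le2T\epsilon/\gamma$, and $V-D(P,u)\le2\epsilon$. If $u$ is also feasible under $Q$, it follows that

$$D(Q,u)-D(P,u)\le2\epsilon. \tag{6.2}$$

Let $\Lambda$ be the likelihood ratio of $Q$ to $P$ along the path, and let $\bar d$ be the average of $d$ along it. Both are functions of the path alone, and $|\Lambda-1|\le2T\delta$. The left side of (6.2) equals $E^{P,u}[(\Lambda-1)\bar d]$.

Couple $u$ with $u^*$ until the first departure. This expectation then differs from the corresponding one for $u^*$ by at most $4T\delta\,\alpha(u)\le\epsilon$. Thus $D(Q,u^*)-V\le3\epsilon$. ■

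Next we describe the amplifier. On the states $0,\dots,n-1$, with $n\ge3$, define $n$ operations. States that are not mentioned stay fixed.

- $O_0$ is the identity.
- $O_1$ moves $0$ to $1$ with probability $(1+\theta)/2$, and otherwise leaves it at $0$.
- $O_i$, for $2\le i\le n-1$, moves $0$ to $i$ and moves $i-1$ to $0$.

The operations with $\theta=\pm\delta$ are a $\delta$-perturbation of those with $\theta=0$.

**Lemma 6.2:** *For every real $L\ge4$ there is a word in $O_1,\dots,O_{n-1}$, of length $m$ with $2m\le L^{3n}$, that has the following property. The probability $q(\theta)$ that it takes $0$ to $0$ satisfies*

$$\tfrac14\le q(0)\le\tfrac12,\qquad|q'(0)|\ge\tfrac13(\ln L)^{n-2},\qquad|q''(\theta)|\le m^2\quad(|\theta|\le1).$$

**Proof:** Reading words from left to right, define $\omega_1=O_1^{r_1}$ and $\omega_i=(\omega_{i-1}O_i)^{r_i}$. By induction, $\omega_i$ takes $0$ either to $0$ or to $i$. The probability $q_i$ of the first outcome satisfies

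$$q_i=(1-q_{i-1})^{r_i},\qquad q_0=(1+\theta)/2 .$$

For $i\le n-2$, let $r_i$ be the least integer with $q_i(0)\le1/L$. Let $r_{n-1}$ be the least integer with $q_{n-1}(0)\le1/2$. We use the word $\omega_{n-1}$.

Each factor $1-q_{i-1}(0)$ is at least $1/2$. Hence $q_i(0)\ge1/(2L)$ for all $i$, and $q_{n-1}(0)\ge1/4$. It follows that $r_i\le1+2L\ln L\le L^2$, and so $2m\le(2L^2)^{n-1}\le L^{3n}$.

Since $s/(1-s)\ge-\ln(1-s)$,

$$|(\ln q_i)'|=\frac{r_i\,q_{i-1}}{1-q_{i-1}}\,|(\ln q_{i-1})'|\ \ge\ \ln(1/q_i)\,|(\ln q_{i-1})'| .$$

At $\theta=0$ we have $(\ln q_0)'=1$. Also $s\ln(1/s)\ge1/3$ on $[1/4,1/2]$. This gives the bound on $q'(0)$.

Finally, $q$ is the restriction to the diagonal of a function of at most $m$ toss probabilities, which is affine in each of them and takes values in $[0,1]$. Its mixed second derivatives are at most $2$ in absolute value. This gives the bound on $q''$. ■

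Say that an example *forces the loss $\epsilon$* if it satisfies B1 and B2($1/16$), $Q$ is a $\delta$-perturbation of $P$, and every policy feasible under both laws has $C(P,u)\ge C^*(P)+\epsilon$.

**Theorem 6.3:**

*(i) For $N\ge3$ and $0<\delta\le2^{-30N}$, an example with $N$ states, $N$ actions and a time-dependent cost forces the loss*

$$\frac{\delta}{48}\Big(\frac{\ln(1/\delta)}{13N}\Big)^{N-2}.$$

*(ii) For $N\ge4$ and $0<\delta\le2^{-30N}$, an example with $N$ states, at most $\delta^{-1/4}$ actions and costs constant in time forces the loss*

$$\frac{\delta}{48}\Big(\frac{\ln(1/\delta)}{13N}\Big)^{N-3}.$$

*(iii) For all sufficiently small $\delta>0$, an example with seven states, two actions and costs constant in time forces the loss $\frac{\delta}{192}\ln\ln(1/\delta)$.*

**Proof:** In all cases the initial state is $0$, the law $P$ has $\theta=0$, $c_t=(\ell_t-d)/2$, and $V=D(P,u^*)$.

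For (i) take $n=N$, and for (ii) take $n=N-1$. Apply Lemma 6.2 with $L=\delta^{-1/(13N)}\ge4$, and put $T=2m$. Then

$$64\,T^4\delta\le64\,\delta^{1/13}\le1. \tag{6.3}$$

By Taylor's formula, one of the values $\theta=\pm\delta$ satisfies

$$q(\theta)-q(0)\ge\tfrac14\,\delta\,(\ln L)^{n-2}. \tag{6.4}$$

This value defines $Q$. Let $a_0^*,\dots,a^*_{T-1}$ be the indices of the operations in the word, followed by $m$ zeros.

(i) Action $a$ performs $O_a$, and $u^*$ plays $a^*_t$ at time $t$. Set

$$d(y,a)=1\{y=0,\ a=0\},\qquad\ell_t(y,a)=1+T^{-1}1\{a\ne a^*_t\}\quad(t<T),$$

and keep $\ell_t=\ell_{T-1}$ afterwards. Then B1 holds, and (6.1) holds with $\gamma=1/T$.

We have $V=q(0)/2\ge1/8$, while a policy that never uses action $0$ has $D=0$. So B2($1/16$) holds. Since $D(Q,u^*)=q(\theta)/2$, the claim follows from (6.3), (6.4) and Lemma 6.1.

(ii) We add one absorbing state $\Omega$, in which $\ell=d=0$. The advantage of moving to $\Omega$ shrinks as the horizon approaches, and this will serve as a clock. Define

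$$v_T=0,\qquad v_t=1+v_{t+1}-\frac{v_{t+1}^2}{2T^2},\qquad\kappa_t=\frac{v_{t+1}}{T^2}\qquad(0\le t<T).$$

By backward induction, $0\le v_t\le T-t$ and $1/2\le v_t-v_{t+1}\le1$. In particular $\sum_t\kappa_t\le1/2$.

The actions are $s=0,\dots,T-1$. In a state $y\ne\Omega$, action $s$ leads to $\Omega$ with probability $\kappa_s$, and otherwise performs $O_{a_s^*}$. Its costs are

$$d(y,s)=1\{y=0,\ s\ge m\},\qquad\ell(y,s)=1+T^2\kappa_s^2/2\ \in[1,3/2].$$

Let $u^*$ play action $t$ at time $t$. For $y\ne\Omega$,

$$\ell(y,s)+(1-\kappa_s)v_{t+1}-v_t=T^2(\kappa_s-\kappa_t)^2/2 .$$

This vanishes for $s=t$, and is at least $1/(8T^2)$ otherwise. Summing along the path gives (6.1) with $\gamma=1/(8T^2)$. By (6.3), $8T^2\delta\le\gamma$.

Moreover $V=\chi q(0)$ and $D(Q,u^*)=\chi q(\theta)$, where

$$\chi=\frac1T\sum_{t=m}^{T-1}\ \prod_{s<t}(1-\kappa_s)\ \ge\ \frac14 .$$

Thus $V\ge1/16$, while always playing action $0$ gives $D=0$. The claim follows from (6.4) and Lemma 6.1.

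(iii) Here the clock is a damped rotation. For an integer $r\ge3$ put

$$k=r+1,\qquad T=k2^r,\qquad\kappa=\frac1{2T},\qquad\vartheta=\frac{2\pi}k .$$

Take the largest $r$ with $64\,T^53^T\delta\le1$. For small $\delta$ it satisfies $r\ge\ln\ln(1/\delta)$.

To the three states of the amplifier with $n=3$, add four passive states, indexed by $b\in\mathbb Z_4$. They form a closed class with the stochastic matrix

$$R(b,b')=\tfrac14\Big[1+\tfrac23\cos\big(\vartheta+\tfrac\pi2(b-b')\big)+\tfrac13(-1)^{b-b'}\Big].$$

The vectors $e^{i\pi b/2}$ and $(-1)^b$ are eigenvectors of $R$, with eigenvalues $e^{i\vartheta}/3$ and $1/3$. Define

$$\psi(b)=\tfrac18\big[\cos(\pi b/2)-(-1)^b\cos(\vartheta/2)\big].$$

Then $R^j\psi$ has zero mean over $\mathbb Z_4$, and

$$\sigma_j:=(R^j\psi)(0)=\tfrac18\,3^{-j}\big[\cos(j\vartheta)-\cos(\vartheta/2)\big].$$

Thus $\sigma_j>0$ exactly when $k$ divides $j$. Since $\cos(\vartheta/2)-\cos\vartheta\ge1-\cos(\vartheta/2)\ge2/k^2$, we also have $|\sigma_j|\ge3^{-j}/(4k^2)$.

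The actions are $1$ and $2$. In an amplifier state, action $a$ performs $O_a$ with probability $1-\kappa$. With probability $\kappa$ it enters the passive class, at a uniformly chosen state if $a=1$, and at $b=0$ if $a=2$. Set

$$\ell=\tfrac32+\psi-R\psi\ \text{ on the passive states},\qquad \ell(y,a)=\tfrac32-\kappa\psi(0)1\{a=2\}\ \text{ elsewhere}.$$

Then $1\le\ell\le2$. Let $d$ be the indicator of the amplifier states $0$ and $1$. The law $Q$ has $\theta=\delta$.

With $j$ steps left, the expected sum of $\ell$ from a passive state is $3j/2+\psi-R^j\psi$. By backward induction, the minimal expected sum is the same in all three amplifier states. At time $t$, action $2$ is therefore cheaper than action $1$ by exactly $\kappa\sigma_{T-t-1}$.

Consequently the minimizing policy $u^*$ performs $2^r$ rounds of $O_1^rO_2$, and (6.1) holds with $\gamma=3^{-T}/(8T^3)$. The choice of $r$ gives $8T^2\delta\le\gamma$.

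Let $s(\theta)=2^{-r}(1-\theta)^r$. At a time $t$ in round $i$, where $0\le i<2^r$, the mean of $d$ under $u^*$ is $(1-\kappa)^t(1-s(\theta))^i$. Here $(1-\kappa)^t\ge1/2$ and $(1-s(0))^i\ge1/4$, so $V\ge1/8$. Playing action $2$ at time zero gives $D=1/T\le1/16$, and B2($1/16$) follows.

By convexity, and because $r\delta\le1$,

$$(1-s(\delta))^i-(1-s(0))^i\ \ge\ \frac i4\,\big(s(0)-s(\delta)\big)\ \ge\ \frac i8\,2^{-r}r\delta .$$

The average of $i$ over the rounds is at least $2^r/4$. Hence $D(Q,u^*)-V\ge r\delta/64$, and Lemma 6.1 completes the proof. ■

Since $P$ is a perturbation of itself, Theorems 4.3 and 6.3(i) together give the exact order $\delta\ln^{N-2}(1/\delta)$ under B1, for fixed $N\ge3$ and $\zeta\le1/16$.

The construction also shows why an optimal policy has to be modified. Take the model of (ii) with four states, fix $\theta=\delta\in(0,1)$, and let $L\to\infty$. Then $q_1(\delta)/q_1(0)=(1-\delta)^{r_1}\to0$, while $r_2q_1(0)\le1$. Hence $q(\delta)\to1$, whereas $q(0)\le1/2$. The optimal policy $u^*$ thus violates the constraint by at least $1/8-o(1)$, however small the fixed error $\delta$ is.

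Taking $\delta=\exp(-13eN)$ in (ii) gives a loss of at least a constant times $\delta^{1-1/(13e)}$, with $N$ of order $\ln(1/\delta)$. Since $13e<36$, the quantity $\eta_N(\delta)$ in Theorem 4.3 cannot be replaced by $\delta^{35/36}$ times a polynomial in $N$, even for constant costs.

Three gaps remain. The best exponent of $\delta$ in a bound polynomial in $N$ lies between $3/5$ and $35/36$. For constant costs, the power of the logarithm lies between $N-3$ and $N-2$. For constant costs and a fixed action set, part (iii) excludes a linear bound, but we have not determined the exact order.
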